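# Bootstrapping the Loss Distribution of Convexly Aggregated Collective Risks without Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A collective risk with $d$ arbitrarily dependent lines of business is a sum of $N$ i.i.d. claim vectors. We estimate the distribution function of a quasi-convex function of this sum, when the law of $N$ is known and the claim law is replaced by the empirical measure of $n$ i.i.d. observations. With no condition on the claim law, the error satisfies a Dvoretzky–Kiefer–Wolfowitz inequality with rate $\mathbb E\min\{1,\sqrt{N/n}\}$ and a constant linear in $d$. For fixed $d$, this rate is minimax for every law of $N$. For fixed $d$ and $\mathbb EN\le m=o(n)$, Efron's bootstrap is consistent at the scale $\sqrt{m/n}$, uniformly in the claim law, and almost surely if $m\log n=o(n)$. The Average Value at Risk is covered for bounded losses under a quantile condition, and for Lipschitz losses of growing collectives of deterministic size with square-integrable claims. The proofs rest on a distribution-free anti-concentration inequality for boundaries of convex sets.

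**Keywords:** collective risk; compound distribution; dependent lines of business; convex sets; bootstrap; anti-concentration; Average Value at Risk

## 1. Introduction

In the collective model for $d$ lines of business, each claim event produces a vector in $\mathbb R^d$ with law $P$. The claim vectors are i.i.d. and independent of their number $N$, which has counting density $p=(p_j)_{j\ge0}$. The vector of total claims is turned into a loss by a Borel function $\Lambda:\mathbb R^d\to\mathbb R$. We assume throughout that $\Lambda$ is *quasi-convex*, that is, all sets $A_t:=\{\Lambda\le t\}$ are convex. The loss has distribution function

$$G(t):=\sum_{j\ge0}p_j\,P^{*j}(A_t),\tag{1}$$

where $P^{*j}$ is the $j$-fold convolution. Given i.i.d. observations $X_1,\dots,X_n$ from $P$ with empirical measure $\widehat P_n$, the plug-in estimator $\widehat G_n$ is obtained by using $\widehat P_n$ in Equation (1). It is the distribution produced by a simulation model that resamples historical claim events.

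Most of what is known about this estimator concerns $d=1$ and $\Lambda(x)=x$. For fixed $p$, Pitts (1994) proved asymptotic normality and bootstrap consistency by the delta-method. Beutner and Zähle (2018) obtained almost sure bootstrap consistency, also for the Average Value at Risk, under moment conditions on the claims and at least two moments of $N$. They close by observing that the risks pooled under Solvency II are usually dependent and hence outside their model. Lauer and Zähle (2015) treat risk measures of $m$ claims when $m$ is proportional to $n$ and the claims have more than two moments. Chen, Lam and Liu (2024) give confidence bands for simulation outputs with a fixed number of inputs.

For $N=m$, the estimator is also the $m$ out of $n$ bootstrap for a sum. The difficulty for large $m$ is that $m$ draws from $\widehat P_n$ contain about $m^2/(2n)$ tied pairs. The general theory therefore requires $m^2/n\to0$, or assumes that ties have little effect (Politis and Romano 1994; Bickel, Götze and van Zwet 1997). Rewriting $\widehat G_n(t)$ as a U-statistic (Hoeffding 1963; Zhou, Mentch and Hooker 2021) controls its fluctuations but does not bound its bias. Larger $m$ can be handled through a limit law for the sum (Arcones and Giné 1989), or through a Berry–Esseen bound for convex sets (Bentkus 2003). Both routes restrict $P$. For monotone functions of real inputs, stochastic dominance gives the rate $\sqrt{m/n}$ up to logarithms (see Guo et al. 2021). As Section 2.1 shows, monotonicity does not suffice once $d=2$.

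This article shows that convexity does suffice, for every claim law in every dimension. Its first contribution is a finite-sample inequality for $\|\widehat G_n-G\|_\infty$ whose dependence on $n$ and $p$ is minimax. Its second contribution is that, for fixed $d$, the bias is of smaller order than $\sqrt{m/n}$ as $m/n\to0$. This gives bootstrap consistency for all collectives of size $m=o(n)$, which is exactly the range in which $G$ can be estimated consistently, uniformly in $P$. The claims may have infinite mean, atoms, singular parts and any dependence between the lines.

Section 2 states the results, Section 3 proves them, and Section 4 concludes. The geometric inequalities behind the proofs are developed in Appendix A, and Appendix B collects two facts on V-statistics. Both appendices can be read before Section 3. The letters $C,c$ denote positive absolute constants, and $C_d$ depends only on $d$. Their values may change from line to line.

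## 2. Main Results

### 2.1. The Case of a Fixed Sample Size

Set

$$r_n(p):=\mathbb E\min\{1,\sqrt{N/n}\}.$$

**Theorem 1.** *For all $d,n,p,P$, all quasi-convex $\Lambda$ and all $x>0$,*

$$\mathbb P\big[\|\widehat G_n-G\|_\infty>(Cd+x)\,r_n(p)\big]\le3e^{-x^2/2}.\tag{2}$$

*In particular, $\mathbb E\|\widehat G_n-G\|_\infty\le Cd\,r_n(p)$. Conversely, for $\Lambda(x)=x_1$, every estimator $T_n$ satisfies $\sup_P\mathbb E\|T_n-G\|_\infty\ge c\,r_n(p)$.*

Thus, for fixed $p$ and $d$, the rate $n^{-1/2}$ is attainable uniformly if and only if $\mathbb E\sqrt N<\infty$.

The next result takes the place of Hadamard differentiability. For a convex Borel set $A\subseteq\mathbb R^d$ and $m\in\mathbb N$, let

$$\psi_{m,A}(x):=m\big(P^{*(m-1)}(A-x)-P^{*m}(A)\big),\qquad\gamma:=\frac1{4d+6}.$$

We have $|\psi_{m,A}|\le m$ and, by the Hoeffding decomposition, $\int\psi_{m,A}^2\,dP\le m/4$. Put $\psi_{0,A}:=0$.

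**Theorem 2.** *For all $P$, all convex Borel sets $A$ and all $m\le n$,*

$$\Big\|\widehat P_n^{*m}(A)-P^{*m}(A)-\frac1n\sum_{i=1}^n\psi_{m,A}(X_i)\Big\|_{L^2}\le C_d\Big(\frac mn\Big)^{1/2+\gamma}.\tag{3}$$

Two examples explain the hypotheses. In both, $N=m\ge3$, $n=\binom m2$ and $D=2m^2$.

First, let $d=D$, let $P$ be uniform on the standard basis vectors, and let $\Lambda(x)=\max_ix_i$. The loss is at most $1$ exactly when no claim vector is repeated. Hence $G(1)\ge3/4$, whereas $\mathbb E\widehat G_n(1)\le\prod_{i<m}(1-i/n)\le e^{-1}$. So the factor $d$ in Theorem 1 cannot be replaced by $o(d^{1/4})$.

Second, let $d=2$ and $b=m+1$, and let $P$ be uniform on the points $(b^i,b^D-b^i)$, $1\le i\le D$. A sum of $m$ such points determines its summands, and distinct sums are incomparable in the coordinatewise order. Some coordinatewise nondecreasing $\Lambda$ therefore equals $1$ on the sums without repetition and $0$ on the other sums. The bias again exceeds $1/3$, although $r_n(p)\to0$. So quasi-convexity cannot be replaced by monotonicity.

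### 2.2. The Case of a Growing Sample Size

Now fix $d$, and allow $P$, $p$ and $\Lambda$ to depend on $n$ in any way. The samples for different $n$ are defined on one probability space. Assume that there are $m=m_n\in\mathbb N$ with the following properties.

**A1.** $m/n\to0$.

**A2.** The variables $\sqrt{N/m}$, $n\in\mathbb N$, are uniformly integrable.

Assumption A2 holds if $\mathbb EN\le m$. It also holds with $m=1$ if $p$ is fixed and $\mathbb E\sqrt N<\infty$.

Let $\widetilde G_n$ be the plug-in estimator computed from Efron's bootstrap sample of size $n$, and set

$$Z_n:=\sqrt{n/m}\,(\widehat G_n-G),\qquad\widetilde Z_n:=\sqrt{n/m}\,(\widetilde G_n-\widehat G_n).$$

These are random bounded càdlàg functions. We use the sup-norm and the $\sigma$-algebra generated by the coordinate projections. Write $\mathcal L$ for a law and $\mathcal L'$ for a conditional law given the data. Let $d_{\rm BL}$ be the bounded Lipschitz distance, defined with measurable test functions. Convergence of a random distance is understood as convergence of a measurable majorant.

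**Theorem 3.** *Under A1 and A2,*

$$d_{\rm BL}\big(\mathcal L'(\widetilde Z_n),\mathcal L(Z_n)\big)\to0\tag{4}$$

*in probability. If $m\log n/n\to0$, the convergence is almost sure.*

As the sequence of models is arbitrary, the convergence in probability is uniform in $P$ and $\Lambda$. The normalization is that of the worst case. In a model whose error has smaller order, both laws in Equation (4) collapse to zero.

For $\alpha\in(0,1)$, let $\mathcal R_\alpha(G):=(1-\alpha)^{-1}\int_\alpha^1G^\leftarrow(s)\,ds$ be the Average Value at Risk. Consider two settings.

**S1.** $0\le\Lambda\le1$, and $q_n:=G^\leftarrow(\alpha)$ satisfies, for every $\eta>0$,

$$\limsup_nG(q_n-\eta)<\alpha<\liminf_nG(q_n+\eta).\tag{5}$$

**S2.** The data come from one i.i.d. sequence with $\mathbb E|X_1|^2<\infty$, $N=m\to\infty$, and $\sqrt m\,\Lambda$ is $1$-Lipschitz.

The factor $\sqrt m$ in S2 only fixes the unit in which losses are measured.

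**Theorem 4.** *Assume A1, A2 and either S1 or S2. Then*

$$d_{\rm BL}\Big(\mathcal L'\big(\sqrt{n/m}\,(\mathcal R_\alpha(\widetilde G_n)-\mathcal R_\alpha(\widehat G_n))\big),\ \mathcal L\big(\sqrt{n/m}\,(\mathcal R_\alpha(\widehat G_n)-\mathcal R_\alpha(G))\big)\Big)\to0$$

*in probability, and almost surely if $m\log n/n\to0$.*

### 2.3. Applications

#### 2.3.1. Bootstrapping the Capital Requirement of an Insurance Group

Suppose that $d$ entities with reserves $c_1,\dots,c_d>0$ are exposed to the same claim events. Without capital transfers, the group's shortfall is $\Lambda(x)=\sum_l(x_l-c_l)_+$. Another relevant loss is $\max_lx_l/c_l$. Both are convex, and their nondecreasing transforms, such as reinsurance layers, are quasi-convex.

Let $\widehat c_n$ be the $\tau$-quantile of $\mathcal L'(\|\widetilde Z_n\|_\infty)$. Under A1 and A2, Theorem 3 shows that for every $\delta>0$ the band

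$$\widehat G_n\pm(\widehat c_n+\delta)\sqrt{m/n}$$

covers $G$ with asymptotic probability at least $\tau$, uniformly over all claim laws. Inverting the band gives simultaneous bounds for the Value at Risk at all levels.

#### 2.3.2. Bootstrapping a Multivariate Mean

For a convex Borel set $A$, take $\Lambda=1_{A^c}$ and $N=m$. Theorem 1 gives

$$\sup_P\sup_A\mathbb E|\widehat P_n^{*m}(A)-P^{*m}(A)|\le Cd\sqrt{m/n}.$$

Hence resampling $m$ observations with replacement estimates the law of the mean of $m$ observations on each convex set whenever $d^2m=o(n)$. No moments and no limit law are needed.

## 3. Proofs of Main Results

For $m\le n$, write $\varepsilon:=m/n$. Let $J=(J_1,\dots,J_m)$ be i.i.d. uniform on $\{1,\dots,n\}$ and independent of the data. Given the data, $X_J:=(X_{J_1},\dots,X_{J_m})$ has law $\widehat P_n^{\otimes m}$. We use the Orlicz norm

$$\|\xi\|_{\rm sg}:=\inf\{a>0:\mathbb E\exp(\xi^2/a^2)\le3\}.$$

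### 3.1. Bias of Convolution Functionals

**Proposition 1.** *Let $m=m_1+\dots+m_s\le n$, let $B\subseteq(\mathbb R^d)^s$ be a convex Borel set, and put $\Theta(P):=(P^{*m_1}\otimes\dots\otimes P^{*m_s})(B)$. Then*

$$|\mathbb E\Theta(\widehat P_n)-\Theta(P)|\le Csd\sqrt\varepsilon.$$

*If $s=1$, the left-hand side is also at most $C_d\varepsilon^{1/2+\gamma}$.*

**Proof.** Split the $m$ draws into groups of sizes $m_1,\dots,m_s$, ignoring empty groups. Say that a draw has *rank* $r$ if it is the $r$-th occurrence of its index in $J$. Call it *single* if its index occurs only once in $J$. Let $\mu_{g,r}$ count the draws of rank $r$ in group $g$, and let $\nu_g$ count the single draws in that group. Union bounds give

$$\mathbb E\mu_{g,r}\le\frac{m_g\varepsilon^{r-1}}{(r-1)!},\qquad\mathbb E[m_g-\nu_g]\le m_g\varepsilon.\tag{6}$$

Outside an event of probability at most $2s\varepsilon$, we thus have $\nu_g\ge m_g/2$ for all $g$. Condition on such a $J$.

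For one pair $(g,r)$ with $r\ge2$ at a time, replace the draws of rank $r$ in group $g$ by fresh independent variables with law $P$. At the end, all $m$ variables are i.i.d.

The $\mu=\mu_{g,r}\ge1$ draws replaced in one step are distinct observations. The step therefore shifts the $g$-th sum by the difference of two independent variables with law $Q:=P^{*\mu}$. The single draws of group $g$ are independent of all other variables, and the law of their sum has the convolution factor $Q^{*k}$, where $k=\lfloor\nu_g/\mu\rfloor$. Condition on the other variables. Since sections of $B$ are convex, Corollary A1 shows that the step changes the probability of $B$ by at most

$$Cd\sqrt{\mu_{g,r}/m_g}.$$

This bound is trivial if $k=0$. By Jensen's inequality and Equation (6), the sum over $g$ and $r\ge2$ has expectation at most $Csd\sqrt\varepsilon$.

For $s=1$, carry out the steps with $r\ge3$ first. Their expected total cost is at most $Cd\varepsilon$. The remaining step replaces $2Y$ by $Y+Y'$, where $Y,Y'$ are independent with law $P^{*\mu_{1,2}}$. By Theorem A2 it costs at most $C_d(\mu_{1,2}/m)^{1/2+\gamma}$. Jensen's inequality completes the proof. ∎

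### 3.2. Estimation Error of the Loss Distribution

**Proof of Theorem 1.** Put $G^j(t):=P^{*j}(A_t)$, and let $\widehat G^j_n$ be its plug-in estimator. For $1\le j\le n$, Proposition 1 and Lemma A2 give

$$\|\mathbb E\widehat G_n^j-G^j\|_\infty\le Cd\sqrt{j/n},\qquad\big\|\,\|\widehat G_n^j-\mathbb E\widehat G_n^j\|_\infty\big\|_{\rm sg}\le\sqrt{2j/n}.$$

Both left-hand sides vanish for $j=0$ and are at most $1$ for $j>n$. Sum with the weights $p_j$. Then $\|\widehat G_n-G\|_\infty\le Cd\,r_n(p)+\xi$ with $\|\xi\|_{\rm sg}\le\sqrt2\,r_n(p)$, and Markov's inequality gives Equation (2).

For the lower bound, let $P_q$ put masses $q$ and $1-q$ on the first basis vector and its negative. For $j\ge1$,

$$\frac d{dq}P_q^{*j}\{x_1>0\}=j\binom{j-1}{\lfloor j/2\rfloor}q^{\lfloor j/2\rfloor}(1-q)^{j-1-\lfloor j/2\rfloor}.$$

This is nonnegative, and by Stirling's formula it is at least $c\sqrt j$ for $0\le q-1/2\le1/(4\sqrt j)$. The values of $G(0)$ at $q=1/2$ and at $q=1/2+1/(4\sqrt n)$ therefore differ by at least $c\,r_n(p)$. The $\chi^2$-divergence between the two laws of the sample is at most $e^{1/4}-1$, so their total variation distance is below $1/2$. Le Cam's two-point inequality gives the claim. ∎

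**Proof of Theorem 2.** Let $h(x_1,\dots,x_m):=1_A(x_1+\dots+x_m)$, $V:=\widehat P_n^{*m}(A)$ and

$$\chi(x):=n\big(\mathbb E[V\mid X_1=x]-\mathbb EV\big).$$

Index $1$ occurs in $J$ with probability at most $\varepsilon$, so $|\chi|\le m$. Lemma A3 gives

$$\int\chi^2\,dP\le\frac m4,\qquad\Big\|V-\mathbb EV-\frac1n\sum_i\chi(X_i)\Big\|_{L^2}\le\frac\varepsilon2.\tag{7}$$

It remains to compare $\chi$ with $\psi:=\psi_{m,A}$. We use that Proposition 1 holds for *every* claim law.

Let $b(Q)$ be the bias of $V$ under the claim law $Q$. Then $|b(Q)|\le\beta:=C_d\varepsilon^{1/2+\gamma}$. Averaging over the pattern of ties in $J$ gives a function $\bar h$ with values in $[0,1]$, not depending on $Q$, such that $b(Q)=\int(\bar h-h)\,dQ^{\otimes m}$.

Set $u:=(\chi-\psi)/(2m)$ and $w:=m\int u^2\,dP$. Then $|u|\le1$, $\int u\,dP=0$ and $w\le1/4$. Let $dP_t:=(1+tu)\,dP$ for $0\le t\le1$. By the definitions of $\chi$ and $\psi$, the derivative of $b(P_t)$ at zero is $\int(\chi-\psi)u\,dP=2w$. Moreover,

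$$\int\Big(\prod_{i=1}^m(1+u(x_i))-1-\sum_{i=1}^mu(x_i)\Big)^2dP^{\otimes m}=(1+w/m)^m-1-w\le w^2.$$

Hence $|b(P_1)-b(P)-2w|\le w$, and so $w\le2\beta$. Thus $n^{-1}\sum_i(\chi-\psi)(X_i)$ has $L^2$-norm at most $\sqrt{8\varepsilon\beta}$. With Equation (7), the left-hand side of Equation (3) is at most $\beta+\varepsilon/2+\sqrt{8\varepsilon\beta}\le C_d\varepsilon^{1/2+\gamma}$. ∎

### 3.3. Bootstrap for the Loss Distribution

**Proof of Theorem 3.** Given the data, $\widetilde Z_n$ is the process $Z_n$ for the claim law $\widehat P_n$. Every bound that is uniform in $P$ therefore also applies to $\widetilde Z_n$.

*Step 1: Truncation.* For $K\in\mathbb N$, replace $N$ by $N\wedge Km$. By Theorem 1, applied to each value of $N$, this changes $Z_n$ and $\widetilde Z_n$ by at most $Cd\,\mathbb E[\sqrt{N/m}\,1_{\{N>Km\}}]$ in (conditional) expected sup-norm. By A2, this tends to zero as $K\to\infty$, uniformly in $n$. After renaming $Km$ as $m$, we may assume $N\le m\le n/2$.

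*Step 2: Discretization.* Fix $\eta>0$. Choose a point $t_i$ in each nonempty interval $\{t:(i-1)\eta\le G(t)<i\eta\}$, and let $\pi$ map that interval to $t_i$. There are at most $1+1/\eta$ such points.

Let $\omega_k(\delta)$ be the expected modulus of continuity, at distance $\delta$, of the uniform empirical process of $k$ observations. Its asymptotic equicontinuity and the Dvoretzky–Kiefer–Wolfowitz inequality give $\lim_{\delta\downarrow0}\limsup_k\omega_k(\delta)=0$.

By Proposition 1, $\|\mathbb E\widehat G_n-G\|_\infty\le\beta:=C_d\varepsilon^{1/2+\gamma}$. Equation (A5) and Jensen's inequality, with $k=\lfloor n/m\rfloor$, yield

$$\mathbb E\|Z_n-Z_n\circ\pi\|_\infty\le2\beta/\sqrt\varepsilon+\sqrt2\,\omega_k(\eta+2\beta).$$

The same bound holds conditionally for $\widetilde Z_n$, with $\eta$ replaced by $\eta+2\|\widehat G_n-G\|_\infty$. By Theorem 1, $\|\widehat G_n-G\|_\infty\to0$ in probability, and almost surely if $\varepsilon\log n\to0$. It thus suffices to compare the two processes at the points $t_i$.

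*Step 3: Normal approximation.* By Theorem 2, up to an $L^2$-error of at most $C_d\varepsilon^\gamma$ per coordinate, $(Z_n(t_i))_i$ is a sum of i.i.d. centered vectors whose coordinates are bounded by $\sqrt\varepsilon$. The covariances of this sum are

$$\Gamma_P(s,t):=\frac1m\sum_{j,j'}p_jp_{j'}\int\psi_{j,A_s}\psi_{j',A_t}\,dP,\qquad|\Gamma_P(s,t)|\le\frac14.$$

Apply the Lindeberg theorem along subsequences on which the covariance matrices converge. It follows that the bounded Lipschitz distance to the centered normal law with covariance $\Gamma_P$ tends to zero, uniformly in the model and in the points $t_i$. The same holds for $\widetilde Z_n$ with $\Gamma_{\widehat P_n}$.

*Step 4: Comparison of the covariances.* Fix $\delta\in(0,1)$ and put $a:=\lceil\delta m\rceil$. If $\min\{j,j'\}<a$, the integral in $\Gamma_P$ has modulus at most $m\sqrt\delta/4$.

For $j,j'\ge a$, let $S^0,S^1,S^2$ be independent sums of $a$, $j-a$ and $j'-a$ claims, and put

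$$\kappa_{jj'}(P):=\operatorname{Cov}\big(1_{A_s}(S^0+S^1),\,1_{A_t}(S^0+S^2)\big).$$

Let $h_l,h_l'$ be the Hoeffding kernels of order $l$ of these two symmetric indicators. Then

$$\kappa_{jj'}(P)=\sum_{l=1}^a\binom al\langle h_l,h_l'\rangle,\qquad h_1=\frac{\psi_{j,A_s}}j,\qquad\sum_{l\ge1}\binom jl\|h_l\|_2^2\le\frac14,$$

and likewise for $h_l'$. For $2\le l\le a$ we have $\binom al\le2a(a-1)j^{-2}\binom jl$. The Cauchy–Schwarz inequality gives

$$\Big|\int\psi_{j,A_s}\psi_{j',A_t}\,dP-\frac{jj'}a\kappa_{jj'}(P)\Big|\le\frac{a-1}2\le\frac{\delta m}2.$$

These bounds also hold for $\widehat P_n$. Consequently,

$$|\Gamma_{\widehat P_n}(s,t)-\Gamma_P(s,t)|\le\sqrt\delta+\frac{\xi_n}\delta,\qquad\xi_n:=\sum_{j,j'\ge a}p_jp_{j'}|\kappa_{jj'}(\widehat P_n)-\kappa_{jj'}(P)|.$$

Each $\kappa_{jj'}$ has the form $\Theta_1-\Theta_2\Theta_3$, with functionals as in Proposition 1 that involve at most three sums and $2m$ claims. Proposition 1 and Lemma A2 thus give $\|\xi_n\|_{\rm sg}\le Cd\sqrt\varepsilon$. So $\xi_n\to0$ in probability. If $\varepsilon\log n\to0$, the convergence is almost sure by the Borel–Cantelli lemma.

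In a fixed dimension, centered normal laws depend uniformly continuously on bounded covariance matrices. Letting $\delta\downarrow0$, then $\eta\downarrow0$, and then $K\to\infty$ through countable sets finishes the proof. ∎

### 3.4. Composition with the Average Value at Risk Functional

**Proof of Theorem 4.** In Setting S2, put $\mu:=\mathbb EX_1$. Subtracting a constant, assume $\Lambda(m\mu)=0$. The maps $z\mapsto\Lambda(m\mu+\sqrt m\,z)$ are $1$-Lipschitz and vanish at zero. By the Arzelà–Ascoli theorem and the central limit theorem, every subsequence has a further subsequence along which $G$ converges weakly to the law of a continuous function of a Gaussian vector. The support of such a law is an interval, so its $\alpha$-quantile is unique. Hence in both settings $(q_n)$ is bounded and Equation (5) holds.

For distribution functions $F,F'$ with finite means,

$$(1-\alpha)(\mathcal R_\alpha(F')-\mathcal R_\alpha(F))=\int\big((F-\alpha)_+-(F'-\alpha)_+\big)\,dt.$$

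If both functions are below $\alpha$ at $q_n-\eta$ and above $\alpha$ at $q_n+\eta$, the right-hand side differs from $\int_{q_n}^\infty(F-F')\,dt$ by at most $2\eta\|F-F'\|_\infty$. Since $\mathbb E\|Z_n\|_\infty$ is bounded by Theorem 1, we obtain

$$\sqrt{n/m}\,(\mathcal R_\alpha(\widehat G_n)-\mathcal R_\alpha(G))=-\frac1{1-\alpha}\int_{q_n}^\infty Z_n(t)\,dt+o_{\mathbb P}(1).$$

The bootstrap analogue holds along any data sequence with $\|\widehat G_n-G\|_\infty\to0$. For fixed $K$, the maps $z\mapsto\int_{q_n}^Kz(t)\,dt$ are uniformly Lipschitz, so Theorem 3 applies to them. With $K=1$, this proves the assertion in Setting S1.

In Setting S2 we must also bound the integral over $[K,\infty)$ for $K\ge2$. Consider any claim law $Q$ with $v:=\int|x|^2\,dQ<\infty$ whose mean $\mu_Q$ satisfies $\sqrt m\,|\mu_Q-\mu|\le1$. Up to sign and the factor $\varepsilon^{-1/2}$, that integral is the plug-in error for $\int f\,dQ^{*m}$, where

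$$f(x):=(\Lambda(x)-K)_+\le\big(|x-m\mu_Q|/\sqrt m-K/2\big)_+.$$

Let $S_J:=\sum_iX_{J_i}$, and obtain $S$ from $S_J$ by replacing all draws of rank at least $2$ by fresh variables. Let $M_l$ be the multiplicity of $l$ in $J$. Then

$$\mathbb E|S_J-S|^2\le v\,\mathbb E\sum_lM_l(M_l-1)\le vm\varepsilon,\qquad\mathbb E|S_J-m\mu_Q|^2\le2vm.$$

The event $\{f(S_J)+f(S)>0\}$ has probability at most $12v/K^2$. As $f$ is $m^{-1/2}$-Lipschitz, the Cauchy–Schwarz inequality bounds the bias by $Cv\sqrt\varepsilon/K$.

By Lemma A3, the variance is at most $\varepsilon\,\mathbb Ef(S_J)^2$. Write $(S_J-m\mu_Q)/\sqrt m=U+U'$, where $U$ and $U'$ are the centered contributions of $x1_{\{|x|\le b\}}$ and $x1_{\{|x|>b\}}$. The indicators $1_{\{J_i=J_{i'}\}}$, $i<i'$, are pairwise independent, so $\mathbb E(\sum_lM_l^2)^2\le Cm^2$. Conditioning on $J$ gives

$$\mathbb E|U|^4\le Cb^4,\qquad\mathbb E|U'|^2\le2\int_{|x|>b}|x|^2\,dQ.$$

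Since $f(S_J)\le2|U|^2/K+|U'|$, we conclude that under $Q$,

$$\mathbb E\Big|\int_K^\infty Z_n(t)\,dt\Big|\le C\,\frac{v+b^2}K+C\Big(\int_{|x|>b}|x|^2\,dQ\Big)^{1/2}.$$

Apply this with $Q=P$ and $Q=\widehat P_n$. The empirical moments converge almost surely. Also $\sqrt m\,|\mu_{\widehat P_n}-\mu|\to0$ in probability, and almost surely if $m\log n/n\to0$, by the law of the iterated logarithm. Let $n\to\infty$, then $K\to\infty$, and then $b\to\infty$. ∎

## 4. Conclusions

For a fixed number of lines and a quasi-convex aggregation function, resampling historical claim events estimates the loss distribution at the minimax rate. The bootstrap approximates its error for all collectives of size $o(n)$. Neither statement requires a condition on the claim law, so the lines may be arbitrarily dependent. Independence between different claim events is still assumed. We do not claim that the exponent $\gamma$ is optimal. The best dimension factor in Theorem 1 lies between $d^{1/4}$ and $d$, and we have not determined it.

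## Appendix A. Sums of Independent Vectors and Convex Sets

Let $Q$ be any probability measure on $\mathbb R^d$. Let $Y',Y_0,Y_1,\dots$ be i.i.d. with law $Q$, and put $S_k:=Y_1+\dots+Y_k$.

For a finite signed measure $\nu$, let $\|\nu\|_{\mathcal C}$ be the supremum of $|\nu(A)|$ over convex Borel sets $A$. By inner regularity, compact convex sets suffice. By approximating these from outside, polytopes with rational vertices suffice too, which settles questions of measurability. The norm is translation invariant and does not increase under convolution with a probability measure.

### Appendix A.1. Anti-Concentration near the Boundary

For a closed convex set $A$ and a nonempty compact convex set $K=-K$, put

$$\partial_KA:=\{x:\ x+K\text{ meets both }A\text{ and }A^c\}.$$

With $\theta:=3/64$, define

$$K(Q):=\big\{w:\ \mathbb P[\langle u,Y'-Y_0\rangle\ge\langle u,w\rangle]\ge\theta\ \text{ for all }u\in\mathbb R^d\big\}.$$

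This is a Tukey depth region of the symmetrization of $Q$. Each $u\ne0$ restricts $w$ to a closed half-space containing zero. Hence $K(Q)$ is compact, convex and symmetric, and it contains zero.

The first step of the next proof adapts an idea of Kane (2014) on intersections of half-spaces in the discrete cube. Related Littlewood–Offord bounds, for sums that hit a set in convex position, are due to Fox, Kwan and Spink (2023) and Grebennikov and Kwan (2025).

**Lemma A1.** *For every closed convex set $A$, we have $\mathbb P[S_k\in\partial_{K(Q)}A]\le C\sqrt{d/k}$.*

**Proof.** Assume $A\ne\emptyset$ and write $K=K(Q)$. Let $\widehat Q$ be the empirical measure of $Y_1,\dots,Y_k$, and let $\Delta$ be the supremum of $|\widehat Q(H)-Q(H)|$ over half-spaces $H$. Half-spaces have Vapnik–Chervonenkis dimension $d+1$, so $\mathbb E\Delta\le C\sqrt{d/k}$ (Vershynin 2018, Theorem 8.3.23). Put

$$\Xi:=\frac1k\sum_{i=1}^k\int|1_A(S_k)-1_A(S_k-Y_i+y)|\,Q(dy).$$

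*Step 1.* Let $u(x):=x-\Pi_Ax$, where $\Pi_A$ is the metric projection onto $A$. Since $\Pi_A$ is $1$-Lipschitz, $\langle u(x)-u(y),x-y\rangle\ge0$. We claim that

$$|1_A(x)-1_A(y)|\le\operatorname{sgn}\langle u(x),x-y\rangle+\operatorname{sgn}\langle u(y),y-x\rangle,\tag{A1}$$

where $\operatorname{sgn}0=0$. The right-hand side is always nonnegative by the preceding inequality. If $x\notin A$ and $y\in A$, it equals $1$, because $u(y)=0$ and $\langle u(x),x-y\rangle\ge|u(x)|^2>0$. The opposite case is symmetric.

Apply Equation (A1) to the exchangeable pair $(S_k,S_k-Y_i+Y')$ and average over $i$. This gives

$$\mathbb E\Xi\le2\,\mathbb E\iint\operatorname{sgn}\langle u(S_k),z-y\rangle\,\widehat Q(dz)\,Q(dy).$$

Replacing $\widehat Q$ by $Q$ changes the double integral by at most $2\Delta$ and makes it zero. Hence $\mathbb E\Xi\le4\,\mathbb E\Delta$.

*Step 2.* Suppose that $S_k\in A$ and $S_k+w\notin A$ for some $w\in K$. Choose $u$ with $\langle u,a\rangle<\langle u,S_k+w\rangle$ for all $a\in A$. Then $S_k-Y_i+y\notin A$ whenever $\langle u,y-Y_i\rangle\ge\langle u,w\rangle$. Therefore

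$$\Xi\ge\int\widehat Q\{z:\langle u,y-z\rangle\ge\langle u,w\rangle\}\,Q(dy)\ge\theta-\Delta.$$

Together with Step 1, this shows

$$\mathbb P[S_k\in A,\ S_k+K\not\subseteq A]\le5\,\mathbb E\Delta/\theta.\tag{A2}$$

*Step 3.* Let $x\in\partial_KA\setminus A$. Then $x\in A+K$. Separate $x$ strictly from $A$ by a linear functional, and maximize that functional over $K$. This shows $x+K\not\subseteq A+K$. So Equation (A2), applied to both $A$ and $A+K$, proves the lemma. ∎

The region $K(Q)$ need not contain a typical difference $Y'-Y_0$. This is remedied by grouping the summands, a device also used by Peres (2004) for half-spaces.

**Theorem A1.** *For $\ell\in\mathbb N$, let $K_\ell:=K(Q^{*\ell})$. Then, for all $k\in\mathbb N$ and all closed convex sets $A$,*

$$\mathbb P[Y'-Y_0\notin K_\ell]\le\frac{10d}\ell,\qquad\mathbb P[S_k\in\partial_{K_\ell}A]\le C\sqrt{\frac{d\ell}k}.\tag{A3}$$

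**Proof.** The second bound is trivial if $\ell>k$. Otherwise, form $\lfloor k/\ell\rfloor$ blocks of length $\ell$, condition on the remaining summands, and apply Lemma A1 to $Q^{*\ell}$.

For the first bound, let $D_0,\dots,D_\ell$ be independent copies of $Y'-Y_0$. Call $w$ *dominated* if

$$4\langle u,w\rangle^2\le\sum_{i=1}^\ell\langle u,D_i\rangle^2\quad\text{for all }u.$$

Let $\lambda_0,\dots,\lambda_\ell$ be the diagonal entries of the orthogonal projection of $\mathbb R^{\ell+1}$ onto the subspace $\{(\langle u,D_i\rangle)_{i=0}^\ell:u\in\mathbb R^d\}$. They are exchangeable and nonnegative, and their sum is at most $d$. Every $y$ in this subspace satisfies $y_0^2\le\lambda_0|y|^2$. Thus $D_0$ is dominated if $\lambda_0\le1/5$, and this condition fails with probability at most $5d/\ell$. By Markov's inequality, the set

$$W:=\{w:\mathbb P[w\text{ is dominated}]\ge1/2\}$$

satisfies $\mathbb P[D_0\notin W]\le10d/\ell$.

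It remains to show $W\subseteq K_\ell$. For independent uniform signs $\sigma_i$ and $a\in\mathbb R^\ell$, the Paley–Zygmund inequality and symmetry give $\mathbb P[\sum_i\sigma_ia_i\ge|a|/2]\ge3/32$. Since the $D_i$ are symmetric, for $w\in W$ and every $u$ we obtain

$$\mathbb P\Big[\Big\langle u,\sum_{i=1}^\ell D_i\Big\rangle\ge\langle u,w\rangle\Big]\ge\frac3{32}\cdot\frac12=\theta.$$

The sum has the law of the symmetrization of $Q^{*\ell}$. Hence $w\in K_\ell$. ∎

Define $\rho_k(w):=\|\mathcal L(S_k+w)-\mathcal L(S_k)\|_{\mathcal C}$. This function is symmetric and subadditive.

**Corollary A1.** *For every event $E$, we have $\mathbb E[\rho_k(Y'-Y_0)1_E]\le Cd\sqrt{\mathbb P[E]/k}$.*

**Proof.** By Equation (A3), $\rho_k\le C_0\sqrt{d\ell/k}$ on $K_\ell$ for an absolute constant $C_0$. Choosing $\ell=\lfloor kt^2/(C_0^2d)\rfloor$ gives

$$\mathbb P[\rho_k(Y'-Y_0)>t]\le\frac{20C_0^2d^2}{kt^2}.$$

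This bound is trivial if $\ell=0$. Integrate the minimum of this bound and $\mathbb P[E]$ over $t>0$. ∎

### Appendix A.2. The Effect of One Tie

Corollary A1 bounds the effect of a tie by $Cd/\sqrt k$. The bootstrap requires a bound of smaller order. We obtain it by multiplying anti-concentration bounds at two scales, in the spirit of the one-dimensional inequality of Kesten (1969).

**Theorem A2.** *For all $Q$ and $k\in\mathbb N$,*

$$\|\mathcal L(2Y_0+S_k)-\mathcal L(S_{k+2})\|_{\mathcal C}\le C_d\,k^{-1/2-\gamma}.$$

**Proof.** We may assume $k\ge2$. Fix a compact convex set $A$ and $\ell\in\mathbb N$, and put $K:=K_\ell$ and $M:=\ell^2$.

*Step 1: A partition.* By Equation (A3) and Fubini's theorem, some translate of $K$ has $Q$-measure at least $1-10d/\ell$. The volumetric covering bound, applied in the linear span of $K$, partitions this translate into at most $(13M)^d$ Borel cells $B$ with $B-B\subseteq K/(3M)$.

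Keep the cells with $Q(B)\ge6M/k$, and call them *heavy*. Merge the rest of $\mathbb R^d$ into one cell $B_0$. Then

$$Q(B_0)\le10d/\ell+6M(13M)^d/k.\tag{A4}$$

We omit $B_0$ if it has measure zero. Let $Y_0^\circ$ be a conditionally independent copy of $Y_0$ given its cell, with $(Y_0,Y_0^\circ)$ independent of all other variables. We compare both laws in the theorem with that of $Y_0+Y_0^\circ+S_k$.

*Step 2: Two variables from the same cell.* The pair $(Y_0,Y_0^\circ)$ has density $1+g$ with respect to $Q\otimes Q$, where

$$g(y,y'):=\sum_B\frac{1_B(y)1_B(y')}{Q(B)}-1.$$

The kernel $g$ integrates to zero in each variable, and $\iint g^2\,dQ\,dQ\le(13M)^d$. By the symmetry of the sum and the orthogonality of the variables $g(Y_i,Y_j)$, $i<j$,

$$\big|\mathbb P[Y_0+Y_0^\circ+S_k\in A]-\mathbb P[S_{k+2}\in A]\big|=\bigg|\mathbb E\bigg[1_A(S_{k+2})\binom{k+2}2^{-1}\sum_{1\le i<j\le k+2}g(Y_i,Y_j)\bigg]\bigg|\le\frac{\sqrt{2(13M)^d}}k.$$

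*Step 3: The cell $B_0$.* We now replace $Y_0^\circ$ by $Y_0$. Given these two variables, the probability of $A$ changes by at most

$$\rho_k(Y_0-Y_0^\circ)\le\rho_k(Y'-Y_0)+\rho_k(Y'-Y_0^\circ).$$

By Corollary A1, the event $\{Y_0\in B_0\}$ contributes at most $Cd\sqrt{Q(B_0)/k}$.

*Step 4: The heavy cells.* Condition on $Y_0\in B$ for a heavy cell $B$, and fix $b\in B$. Write $S_k=S'+S''$, where $S''$ consists of the last $\lfloor k/2\rfloor$ summands. Let $\nu$ count the summands of $S''$ that lie in $B$. Then $\mathbb E\nu\ge2M$, so Chebyshev's inequality gives $\mathbb P[\nu<M]\le2/M$.

Put $M':=M$ if $\nu\ge M$, and $M':=0$ otherwise. Let $T$ be the sum of the first $M'$ summands of $S''$ that lie in $B$. Since $M'+2\le3M$, both $2Y_0+S_k$ and $Y_0+Y_0^\circ+S_k$ belong to $x+K$, where

$$x:=S'+(S''-T)+(M'+2)b.$$

Condition further on $S'$, on the positions of the summands of $S''$ that lie in $B$, and on $S''-T$. This determines $x$ and $M'$. The summands of $T$, together with $Y_0$ and $Y_0^\circ$, remain i.i.d. with law $Q(\,\cdot\mid B)$.

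If $x\notin\partial_KA$, the two conditional probabilities of $A$ coincide. If $x\in\partial_KA$ and $M'=M$, they differ by at most $Cd/\sqrt M$, by Corollary A1 applied to $Q(\,\cdot\mid B)$ and $T$. In the remaining case they differ by at most $1$.

The sum $S'$ is independent of $(x-S',M')$. By Equation (A3), $\mathbb P[x\in\partial_KA\mid M']\le C\sqrt{d\ell/k}$. Averaging over the heavy cells, their total contribution is at most

$$C\sqrt{\frac{d\ell}k}\Big(\frac d{\sqrt M}+\frac2M\Big).$$

*Step 5: Choice of $\ell$.* By Equation (A4) and $M=\ell^2$, the three contributions sum to at most

$$C_d\big((k\ell)^{-1/2}+\ell^{d+1}/k\big).$$

Taking $\ell=\lceil k^{1/(2d+3)}\rceil$ proves the theorem. ∎

## Appendix B. V-Statistics of Large Order

Keep the notation of Section 3, and put $k:=\lfloor n/m\rfloor\ge1/(2\varepsilon)$. No convexity is needed here. The first lemma is a form of the averaging argument of Hoeffding (1963).

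**Lemma A2.** *Let $f$ be real-valued and measurable, and let $N$ be independent of $J$ and the data. Let $\widehat H$ be the conditional distribution function of $f(X_J,N)$ given the data, and put $\bar H:=\mathbb E\widehat H$. On an extended probability space there is an empirical distribution function $H_k$ of $k$ i.i.d. variables with distribution function $\bar H$ such that*

$$\widehat H-\bar H=\mathbb E[H_k-\bar H\mid X_1,\dots,X_n].\tag{A5}$$

*Moreover, $\big\|\,\|\widehat H-\bar H\|_\infty\big\|_{\rm sg}\le\sqrt{2\varepsilon}$.*

**Proof.** The ties of $J$ define a random partition of $\{1,\dots,m\}$. Take $k$ independent copies of this partition and an independent uniform permutation $\sigma$ of $\{1,\dots,n\}$. Form a vector $W_l$ by placing $X_{\sigma((l-1)m+b)}$ in all positions of the $b$-th block of the $l$-th partition.

Given the data, each $W_l$ has law $\widehat P_n^{\otimes m}$. Unconditionally, $W_1,\dots,W_k$ are i.i.d., because they use disjoint parts of the permuted sample. With independent copies $N_l$ of $N$, the empirical distribution function of the variables $f(W_l,N_l)$ satisfies Equation (A5).

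The inequality $\mathbb P[\|H_k-\bar H\|_\infty>t]\le2e^{-2kt^2}$ of Massart (1990) gives $\mathbb E\exp(k\|H_k-\bar H\|_\infty^2)\le3$. Jensen's inequality transfers this bound to $\widehat H-\bar H$. ∎

**Lemma A3.** *Suppose that $\mathbb Eh(X_J)^2<\infty$. Put $V:=\int h\,d\widehat P_n^{\otimes m}$ and $s^2:=\mathbb E\operatorname{Var}(h(X_J)\mid J)$. Then*

$$\operatorname{Var}V\le\varepsilon s^2,\qquad\mathbb E\Big(V-\mathbb EV-\sum_{i=1}^n\big(\mathbb E[V\mid X_i]-\mathbb EV\big)\Big)^2\le\varepsilon^2s^2.$$

**Proof.** For $I\subseteq\{1,\dots,n\}$, let $V_I$ be the component of $V$ indexed by $I$ in the Hoeffding decomposition with respect to $X_1,\dots,X_n$. For fixed $J$, let $h_{J,I}$ be the corresponding component of $h(X_J)$. Then $V_I=\mathbb E_Jh_{J,I}$, and $h_{J,I}=0$ unless every element of $I$ occurs in $J$. The Cauchy–Schwarz inequality gives

$$\|V_I\|_2^2\le\mathbb P[I\subseteq\{J_1,\dots,J_m\}]\ \mathbb E_J\|h_{J,I}\|_2^2\le\varepsilon^{|I|}\,\mathbb E_J\|h_{J,I}\|_2^2.$$

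Sum over $|I|\ge1$ for the first bound and over $|I|\ge2$ for the second. ∎
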